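\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\df}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of asymptotic normality for discretely sampled
stochastic functional differential equations with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Joint estimation of the drift and diffusion parameters of a multidimensional
stochastic delay equation with small noise $\e$ is revisited. Nemoto and
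Shimizu showed that the local-Gauss minimum contrast estimator is consistent
and asymptotically normal when $\e\to0$ and $\sqrt n\,\e\to\infty$, where
$1/n$ is the sampling step. We give a short proof of both theorems, under a
weaker identifiability condition. One comparison with sums of independent
random variables replaces the expansions of conditional moments and the
martingale central limit theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$,
with the usual conditions, carrying an $r$-dimensional
$\{\mathcal F_t\}$-Wiener process $W$. For a noise level $\e\in(0,1]$, the
model is the $d$-dimensional stochastic functional differential equation
\begin{equation}\label{sfde}
\left\{
\begin{aligned}
\df X_t&=b\big(X_t,H(X_{t-\cdot}),\theta_0\big)\,\df t
 +\e\,\sigma\big(X_t,H(X_{t-\cdot}),\beta_0\big)\,\df W_t,&&t\in[0,1],\\
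X_t&=\phi^\e(t),&&t\in[-\delta,0].
\end{aligned}
\right.
\end{equation}
The initial segment $\phi^\e$ is a continuous $\mathcal F_0$-measurable
process. The past acts through a finite measure $\mu$ on $[0,\delta]$:
\[
H(X_{t-\cdot})=\int_{[0,\delta]}X_{t-u}\,\mu(\df u).
\]
The coefficients $b$ and $\sigma$ are known and take values in $\R^d$ and
$\R^{d\times r}$. The unknown $\theta_0=(\alpha_0,\beta_0)$ is an interior
point of $\Theta=\ol\Theta_\alpha\times\ol\Theta_\beta$, where
$\Theta_\alpha\subset\R^p$ and $\Theta_\beta\subset\R^q$ are bounded, open and
convex. It is to be estimated from the values of $X$ at the times $t_k=k/n$,
$-\lfloor n\delta\rfloor\le k\le n$, as $\e\to0$ and $n\to\infty$.

Equations with delay describe systems whose feedback takes time, a classical
case being the blood cell model of Mackey and Glass \cite{MG}. For the theory
of their stochastic versions, see Mao \cite[Chapter~5]{Mao}.

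Small-noise inference from discrete data was first developed without delay.
Genon-Catalot \cite{GC} estimates the drift; S{\o}rensen and Uchida \cite{SU}
estimate both coefficients with a local-Gauss contrast; Gloter and
S{\o}rensen \cite{GS} and Guy, Lar\'edo and Vergu \cite{GLV} use other
contrasts to relax or remove the balance condition between $\e$ and $n$; Kawai
and Uchida \cite{KU} construct adaptive estimators. For models with memory,
Ren and Wu \cite{RW} study least squares estimation in path-dependent
McKean--Vlasov equations, and Gloter and Yoshida \cite{GY} study drift
estimation in Volterra equations.

The two theorems proved here are due to Nemoto and Shimizu \cite{NS}. Their
argument, in the arXiv version to which we refer throughout, adapts \cite{SU}
and rests on eight lemmas. It expands the conditional moments of the residuals
up to order four, estimates those of order eight, and checks seven conditions
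for a martingale central limit theorem. The expansions are long because the
delayed increments and the initial segment have to be carried through each
conditional expectation. We know of no other proof for the model \eqref{sfde}.

In this paper we dispense with those expansions. Each normalized residual
differs from a conditionally Gaussian vector by $O(\e/\sqrt n)$ in every
$L^m$. Because of the factor $\e$, the triangle inequality is enough to discard
this error, even on the scale of the central limit theorem. The state can then
be replaced by its deterministic limit, which leaves independent summands. This
single comparison (Lemma~\ref{lem:limit}) gives the limits of the contrast, its
gradient and its Hessian. The delay enters only in the unconditional bounds of
Lemma~\ref{lem:residual}, and It\^o's formula is never applied. The individual
devices are known and are credited in Section~\ref{sec:proofs}; our
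contribution is the reduction of the whole proof to this comparison.

Section~\ref{sec:notation} lists the notation and assumptions, and
Section~\ref{sec:main} states the theorems. Section~\ref{sec:example} applies
them to the model simulated in \cite{NS}. The proofs occupy
Section~\ref{sec:proofs}.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}
\begin{enumerate}
\item[(N1)] $X^0$ solves \eqref{sfde} with $\e=0$ and a deterministic
continuous initial segment $\phi$. For $t\in[0,1]$, put
\[
Z_t=\big(X_t,H(X_{t-\cdot})\big),\qquad
Z^0_t=\big(X^0_t,H(X^0_{t-\cdot})\big).
\]
The path $Z^0$ is deterministic and continuous.

\item[(N2)] We write $z=(x,y)\in\R^{2d}$ and $a=\sigma\sigma^\top$. The
functions $b_0,\sigma_0,a_0$ of $z$ are $b,\sigma,a$ at the true parameter,
and $B(z,\theta)=b_0(z)-b(z,\theta)$.

\item[(N3)] $|\cdot|$ is the Euclidean norm of a vector or matrix, and
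$\|\cdot\|_m$ is the norm of $L^m(P)$. Constants $C$ may change from line to
line. They may depend on $m$ and on the functions under discussion, but not on
$n,\e,k,\theta$ or time.

\item[(N4)] $C_\uparrow^{j,k,l}$ consists of the functions $f(x,y,\theta)$
whose mixed partial derivatives, of orders at most $j$ in $x$, $k$ in $y$ and
$l$ in $\theta$, are continuous and bounded by $C(1+|x|+|y|)^C$.

\item[(N5)] $\rho=(\sqrt n\,\e)^{-1}$.
\end{enumerate}

\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] Uniformly in $\theta\in\Theta$, the functions $b$ and $\sigma$ are
globally Lipschitz and of linear growth in $z$.

\item[(A2)] For every $m\ge1$, with $s,t$ ranging over $[-\delta,0]$,
\[
\Big\|\sup_t|\phi^\e(t)|\Big\|_m\le C,\qquad
\|\phi^\e(t)-\phi^\e(s)\|_m\le C\big(|t-s|+\e|t-s|^{1/2}\big),
\]
and $\|\sup_t|\phi^\e(t)-\phi(t)|\,\|_m=O(\e)$ as $\e\to0$.

\item[(A3)] $b,\sigma\in C_\uparrow^{2,1,3}$.

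\item[(A4)] $a$ is everywhere positive definite,
$\inf_{z,\beta}\det a(z,\beta)>0$, and $a^{-1}\in C_\uparrow^{1,1,3}$.

\item[(A5)] For each $\alpha\ne\alpha_0$ there is $t\in[0,1]$ with
$b(Z^0_t,(\alpha,\beta_0))\ne b_0(Z^0_t)$. For each $\beta\ne\beta_0$ there is
$t\in[0,1]$ with $a(Z^0_t,\beta)\ne a_0(Z^0_t)$.

\item[(A6)] The block diagonal matrix $I(\theta_0)=\diag(I_b,I_\sigma)$ is
positive definite. Its blocks, of sizes $p$ and $q$, have the entries
\begin{align*}
I_b^{ij}&=\int_0^1\big[(\partial_{\alpha_i}b)^\top a^{-1}
  \partial_{\alpha_j}b\big](Z^0_t,\theta_0)\,\df t,\\
I_\sigma^{ij}&=\frac12\int_0^1\tr\big[(\partial_{\beta_i}a)\,a^{-1}
  (\partial_{\beta_j}a)\,a^{-1}\big](Z^0_t,\beta_0)\,\df t.
\end{align*}
\end{enumerate}

A functional equation with Lipschitz coefficients of linear growth and a square
integrable initial segment has a unique continuous adapted solution
\cite[Section~5.2]{Mao}. Thus $X$ and $X^0$ are well defined.

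\begin{remark}\label{rem:A5}
These are the assumptions of \cite{NS}, except that (A5) is weaker. In
\cite{NS} the drift along $Z^0$ must distinguish $\theta_0$ from every other
$\theta\in\Theta$. We require this only for $\theta=(\alpha,\beta_0)$. The
theorems below therefore contain those of \cite{NS}, and they also apply when
$b$ does not depend on $\beta$.
\end{remark}

\section{Main theorems}\label{sec:main}

The observable substitute for $Z_{t_{k-1}}$ is
\[
Y_k=\big(X_{t_{k-1}},H_n(X_{t_{k-1}-\cdot})\big),\qquad
H_n(X_{t_{k-1}-\cdot})
=\int_{[0,\delta]}X_{t_{k-1}-\lfloor nu\rfloor/n}\,\mu(\df u).
\]
The last integrand is a step function of $u$, and the integral equals the
finite sum that defines $H_n$ in \cite{NS}. With the residuals
$P_k(\theta)=X_{t_k}-X_{t_{k-1}}-n^{-1}b(Y_k,\theta)$, the local-Gauss contrast
is
\[
U_{n,\e}(\theta)=\sum_{k=1}^n\Big\{\log\det a(Y_k,\beta)
+\frac n{\e^2}P_k(\theta)^\top a^{-1}(Y_k,\beta)P_k(\theta)\Big\}.
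\]

\begin{defi}
Any measurable minimizer $\wh\theta=(\wh\alpha,\wh\beta)$ of $U_{n,\e}$ over
$\Theta$ is called a minimum contrast estimator.
\end{defi}

The first theorem concerns consistency.

\begin{theo}\label{th:cons}
Assume {\upshape(A1)--(A5)}. If $\e\to0$ and $n\to\infty$ with
$(\sqrt n\,\e)^{-1}\to0$, then $\wh\theta\xrightarrow{P}\theta_0$.
\end{theo}

The second identifies the rates and the limit law.

\begin{theo}\label{th:an}
Assume {\upshape(A1)--(A6)}. If $\e\to0$ and $n\to\infty$ with
$(\sqrt n\,\e)^{-1}\to0$, then
\[
\begin{pmatrix}\e^{-1}(\wh\alpha-\alpha_0)\\ \sqrt n\,(\wh\beta-\beta_0)
\end{pmatrix}
\xrightarrow{d}N\big(0,I(\theta_0)^{-1}\big).
\]
\end{theo}

\section{Example}\label{sec:example}

In the model simulated in \cite[Section~4]{NS}, $d=r=p=q=2$, the measure $\mu$
is the unit mass at $\delta$, and
\[
b=(\alpha_1y_2,\ \alpha_2y_1)^\top,\qquad
\sigma=\diag\Big(\beta_1\sqrt{1+y_2^2},\ \beta_2\sqrt{1+y_1^2}\Big).
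\]
The drift is free of $\beta$, so this model needs the weaker condition of
Remark~\ref{rem:A5}. Take $\ol\Theta_\beta\subset(0,\infty)^2$ and any initial
segment satisfying (A2) with $\phi(-\delta)=(1,2)$. Conditions (A1), (A3) and
(A4) are immediate. At $z=Z^0_0$ we have $b=(2\alpha_1,\alpha_2)^\top$ and
$a=\diag(5\beta_1^2,2\beta_2^2)$, which gives (A5). Finally, (A6) holds because
$I(\theta_0)$ is diagonal and, with $y(t)=X^0_{t-\delta}$,
\[
I_b^{jj}=\frac1{\beta_{0,j}^2}\int_0^1
\frac{y_{3-j}(t)^2}{1+y_{3-j}(t)^2}\,\df t>0,\qquad
I_\sigma^{jj}=\frac2{\beta_{0,j}^2}.
\]
For $\beta_0=(3,4)$ and $n=10^4$, Theorem~\ref{th:an} gives the asymptotic
standard deviations $0.0212$ and $0.0283$ for the components of $\wh\beta$. The
Monte Carlo values reported in \cite[Table~1]{NS} for $\e=0.1$ are $0.0213$ and
$0.0286$.

\section{Proofs}\label{sec:proofs}

We assume (A1)--(A4) throughout. Limits are taken along an arbitrary sequence
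of pairs $(n,\e)$ with $\e\to0$ and $\rho\to0$. We may suppose that $\rho\le1$,
that is, $1/n\le\e/\sqrt n$.

We use two standard estimates. First, let $m\ge2$. For a progressively
measurable process $\psi$ and martingale differences $\eta_k$, the
Burkholder--Davis--Gundy inequalities (\cite[Section~IV.4]{RY},
\cite[Theorem~2.10]{HH}) and Minkowski's inequality give
\begin{equation}\label{bdg}
\Big\|\sup_{s\le t'\le t}\Big|\int_s^{t'}\psi_u\,\df W_u\Big|\Big\|_m^2
\le C\int_s^t\|\psi_u\|_m^2\,\df u,\qquad
\Big\|\sum_k\eta_k\Big\|_m^2\le C\sum_k\|\eta_k\|_m^2.
\end{equation}
Second, let $m>p+q$. The interior of $\Theta$ is bounded and convex, so
Sobolev's inequality \cite[Theorem~4.12]{AF} gives
\begin{equation}\label{sobolev}
\sup_\Theta|f|^m\le C\int_\Theta\big(|f|^m+|\partial_\theta f|^m\big)\,\df\theta,
\qquad f\in C^1(\Theta).
\end{equation}

Define the normalized residuals and Wiener increments
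\[
\xi_k=\frac{\sqrt n}{\e}P_k(\theta_0),\qquad
w_k=\sqrt n\,(W_{t_k}-W_{t_{k-1}}).
\]
The vector $Y_k$ is $\mathcal F_{t_{k-1}}$-measurable, while $w_k$ is standard
normal and independent of $\mathcal F_{t_{k-1}}$. The second bound of the next
lemma is an unconditional version, with delay, of \cite[Lemma~4.3]{GLV}, which
in turn follows \cite{GS}.

\begin{lemm}\label{lem:residual}
For $m\ge2$, $1\le k\le n$ and $t\in[t_{k-1},t_k]$,
\[
\|Y_k-Z^0_t\|_m\le C\e,\qquad
\|\xi_k-\sigma_0(Y_k)w_k\|_m\le\frac{C\e}{\sqrt n}.
\]
In particular, $Y_k$, $\sigma_0(Y_k)w_k$ and $\xi_k$ are bounded in every
$L^m$.
\end{lemm}

\begin{proof}
For $\kappa>0$ let $\tau=1\wedge\inf\{t\ge0:|X_t-X^0_t|\ge\kappa\}$, and put
\[
e(t)=\Big\|\sup_{-\delta\le s\le t\wedge\tau}|X_s-X^0_s|\Big\|_m .
\]
This function is bounded by (A2), and
$\|\mathbf 1_{\{s\le\tau\}}(Z_s-Z^0_s)\|_m\le Ce(s)$ because $\mu$ is finite.
Subtract the equation for $X^0$ from that for $X$. By (A1), (A2) and
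\eqref{bdg},
\[
e(t)^2\le C\e^2+C\int_0^te(s)^2\,\df s+C\e^2\int_0^t\big(1+e(s)^2\big)\,\df s,
\]
with $C$ independent of $\kappa$. Gronwall's inequality yields $e(1)\le C\e$.
Letting $\kappa\to\infty$, we get
\begin{equation}\label{close}
\|Z_t-Z^0_t\|_m\le C\e,\qquad\|Z_t\|_m\le C\qquad(0\le t\le1).
\end{equation}

Next, for $s,t\in[-\delta,1]$ with $|t-s|\le1/n$,
\begin{equation}\label{increment}
\|X_t-X_s\|_m\le C\Big(\frac1n+\frac\e{\sqrt n}\Big)\le\frac{C\e}{\sqrt n}.
\end{equation}
On $[-\delta,0]$ this follows from (A2). On $[0,1]$ it follows from linear
growth, \eqref{close} and \eqref{bdg}. An interval containing $0$ is split
there.

If $t\in[t_{k-1},t_k]$ and $u\in[0,\delta]$, the times $t-u$ and
$t_{k-1}-\lfloor nu\rfloor/n$ are at most $1/n$ apart. Hence
\eqref{increment} and Minkowski's inequality for the $\mu$-integral give
\begin{equation}\label{freeze}
\|Z_t-Y_k\|_m\le C\e/\sqrt n .
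\end{equation}
Together with \eqref{close}, this proves the first bound. For the second,
equation \eqref{sfde} shows that $\xi_k-\sigma_0(Y_k)w_k$ equals
\[
\frac{\sqrt n}{\e}\int_{t_{k-1}}^{t_k}\{b_0(Z_t)-b_0(Y_k)\}\,\df t
+\sqrt n\int_{t_{k-1}}^{t_k}\{\sigma_0(Z_t)-\sigma_0(Y_k)\}\,\df W_t .
\]
By (A1), \eqref{freeze} and \eqref{bdg}, the $L^m$ norms of these two terms are
at most $C/n$ and $C\e/\sqrt n$, respectively.
\end{proof}

The next lemma needs two more pieces of notation.
\begin{enumerate}
\item[(N6)] Write $\zeta=(z,\xi)\in\R^{2d}\times\R^d$. A continuous function
$F(\zeta,\theta)$, scalar or not, belongs to $\cL^0$ if
\begin{equation}\label{lip}
\sup_{\theta\in\Theta}|F(\zeta,\theta)-F(\zeta',\theta)|
\le C(1+|\zeta|+|\zeta'|)^C|\zeta-\zeta'|.
\end{equation}
Such a function has polynomial growth, uniformly in $\theta$. We write
$F\in\cL^j$ if $F$ and its $\theta$-derivatives up to order $j$ lie in $\cL^0$.
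Each $\cL^j$ is closed under sums and products.

\item[(N7)] With $w$ standard normal in $\R^r$, put
$\ol F(z,\theta)=E\,F(z,\sigma_0(z)w,\theta)$ and
\begin{align*}
M_nF(\theta)&=\frac1n\sum_{k=1}^nF(Y_k,\xi_k,\theta),\\
G_nF(\theta)&=\frac1{\sqrt n}\sum_{k=1}^n
\big\{F(Y_k,\xi_k,\theta)-\ol F(Y_k,\theta)\big\}.
\end{align*}
On $\cL^1$ all three operations commute with $\partial_\theta$, by dominated
convergence.
\end{enumerate}
If $\zeta,\zeta'$ are random vectors bounded in every $L^m$, then \eqref{lip}
and the Cauchy--Schwarz inequality give
\begin{equation}\label{holder}
\Big\|\sup_\theta|F(\zeta,\theta)-F(\zeta',\theta)|\Big\|_m
\le C\|\zeta-\zeta'\|_{2m}.
\end{equation}

Replacing a normalized increment by a frozen volatility times $w_k$, and
centering at the Gaussian mean, is a standard step in the theory of power
variations; see Barndorff-Nielsen et al.\ \cite{BGJS}. The use of
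\eqref{sobolev} for uniformity in $\theta$ comes from quasi-likelihood
analysis; see Yoshida \cite[Remark~2.2]{Yo}.

\begin{lemm}\label{lem:limit}
Every vector-valued $F\in\cL^1$ has the following properties.
\begin{enumerate}
\item[\upshape(i)] $\sup_\theta|G_nF(\theta)|=O_P(1)$.
\item[\upshape(ii)] $M_nF(\theta)\xrightarrow{P}
\int_0^1\ol F(Z^0_t,\theta)\,\df t$, uniformly in $\theta\in\Theta$.
\item[\upshape(iii)] $G_nF(\theta_0)\xrightarrow{d}
N\big(0,\int_0^1\Cov[F(Z^0_t,\sigma_0(Z^0_t)w,\theta_0)]\,\df t\big)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Suppose at first only that $F\in\cL^0$. Fix $\theta$ and drop it from the
notation. Put $z_k=Z^0_{t_{k-1}}$ and
\[
g(z,w)=F(z,\sigma_0(z)w)-\ol F(z).
\]
Since $\sigma_0$ is Lipschitz, $\ol F$ and $g$ satisfy \eqref{lip}, and hence
\eqref{holder}, in their own variables. We have the identity
\begin{align*}
G_nF-\frac1{\sqrt n}\sum_{k=1}^ng(z_k,w_k)
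&=\frac1{\sqrt n}\sum_{k=1}^n
  \big\{F(Y_k,\xi_k)-F(Y_k,\sigma_0(Y_k)w_k)\big\}\\
&\quad+\frac1{\sqrt n}\sum_{k=1}^n\big\{g(Y_k,w_k)-g(z_k,w_k)\big\}.
\end{align*}
By \eqref{holder} and Lemma~\ref{lem:residual}, the terms in braces have $L^m$
norm at most $C\e/\sqrt n$ in the first sum and at most $C\e$ in the second.
Apply the triangle inequality to the first sum. The terms of the second are
martingale differences for $\{\mathcal F_{t_k}\}$, because $E\,g(z,w)=0$ for
every $z$; apply \eqref{bdg} to them. We obtain, for every $m\ge2$,
\begin{equation}\label{key}
\Big\|G_nF-\frac1{\sqrt n}\sum_{k=1}^ng(z_k,w_k)\Big\|_m\le C\e .
\end{equation}
The vectors $g(z_k,w_k)$ are independent, centered and bounded in every $L^m$.
So \eqref{key} and \eqref{bdg} give $\sup_\theta\|G_nF(\theta)\|_m\le C$.

(i) For $F\in\cL^1$, the last bound applies to both $F$ and
$\partial_\theta F$. Taking expectations in \eqref{sobolev} with $f=G_nF$ gives
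$E\sup_\theta|G_nF|^m\le C$ for $m>p+q$.

(ii) The difference between the two sides is
\[
\frac1{\sqrt n}G_nF(\theta)+\sum_{k=1}^n\int_{t_{k-1}}^{t_k}
\big\{\ol F(Y_k,\theta)-\ol F(Z^0_t,\theta)\big\}\,\df t .
\]
Its supremum over $\theta$ is $O_P(n^{-1/2}+\e)$ by (i), \eqref{holder} and
Lemma~\ref{lem:residual}.

(iii) Take $\theta=\theta_0$. The fourth moments of the independent vectors
$n^{-1/2}g(z_k,w_k)$ add up to $O(1/n)$. Their covariance matrices add up to a
Riemann sum for the stated integral, whose integrand is continuous. Lyapunov's
central limit theorem and \eqref{key} give the claim.
\end{proof}

We now split the contrast according to its two scales. Define three functions
of $(z,\xi,\theta)$,
\[
v=\log\det a+\xi^\top a^{-1}\xi,\qquad
\ell=2B^\top a^{-1}\xi,\qquad
h=B^\top a^{-1}B,
\]
and set
\begin{align*}
V_n&=M_nv,&
V(\beta)&=\int_0^1\big[\log\det a+\tr(a^{-1}a_0)\big](Z^0_t,\beta)\,\df t,\\
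D_n&=M_nh+\e\,G_n\ell,&
D(\theta)&=\int_0^1\big[B^\top a^{-1}B\big](Z^0_t,\theta)\,\df t.
\end{align*}
Note that $V_n$ does not depend on $\alpha$.

\begin{lemm}\label{lem:split}
The functions $v,\ell,h$ belong to $\cL^3$, and
\begin{equation}\label{split}
U_{n,\e}(\theta)=nV_n(\beta)+\e^{-2}D_n(\theta).
\end{equation}
Moreover, $V_n\to V$ and $D_n\to D$ in probability in $C^2(\Theta)$, that is,
uniformly together with their derivatives up to order two.
\end{lemm}

\begin{proof}
By (A3), (A4) and the mean value theorem, $B,a,a^{-1}\in\cL^3$. Also
$\log\det a\in\cL^3$, since $\partial\log\det a=\tr(a^{-1}\partial a)$ for each
first-order partial derivative $\partial$ in $z$ or $\beta$. Hence
$v,\ell,h\in\cL^3$.

As $\sqrt n\,\e^{-1}P_k(\theta)=\xi_k+\rho B(Y_k,\theta)$, expanding the
quadratic form gives $U_{n,\e}=nM_n(v+\rho\ell+\rho^2h)$. This is
\eqref{split}, because $n\rho^2=\e^{-2}$ and because $\ol\ell=0$ implies
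$n\rho M_n\ell=\e^{-1}G_n\ell$.

The $\theta$-derivatives of $v,\ell,h$ of order at most two lie in $\cL^1$.
Apply Lemma~\ref{lem:limit}(ii) to those of $v$ and $h$, and
Lemma~\ref{lem:limit}(i) to those of $\ell$.
\end{proof}

What remains is the classical argument for minimum contrast estimators with two
rates, as in \cite{SU}. We give it in full.

\begin{proof}[Proof of Theorem \ref{th:cons}]
Suppose that random functions $f_n$ on a compact set converge uniformly in
probability to a continuous deterministic $f$, and that $x_n$ minimizes $f_n$.
Then $f(x_n)-\min f\le2\sup|f_n-f|$. By compactness, the distance from $x_n$ to
the set of minimizers of $f$ tends to zero in probability. We use this twice.

By Lemma~\ref{lem:split}, $n^{-1}U_{n,\e}=V_n+\rho^2D_n\to V$ uniformly on
$\Theta$ in probability. Let $\lambda_1(t),\dots,\lambda_d(t)>0$ be the
eigenvalues of $[a^{-1/2}a_0a^{-1/2}](Z^0_t,\beta)$. Then
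\[
V(\beta)-V(\beta_0)=\int_0^1\sum_{i=1}^d
\big\{\lambda_i(t)-1-\log\lambda_i(t)\big\}\,\df t .
\]
The integrand is continuous and nonnegative, and it vanishes only where
$a(Z^0_t,\beta)=a_0(Z^0_t)$. By (A5), the minimizers of $V$ on $\Theta$ form
the set $\ol\Theta_\alpha\times\{\beta_0\}$. Thus
$\wh\beta\xrightarrow{P}\beta_0$.

By \eqref{split}, $\wh\alpha$ minimizes $D_n(\cdot,\wh\beta)$. This function
converges uniformly in probability to $D(\cdot,\beta_0)$, by
Lemma~\ref{lem:split} and the uniform continuity of $D$. The limit vanishes at
$\alpha_0$. It is positive elsewhere, by (A5) and the continuity of its
integrand. Thus $\wh\alpha\xrightarrow{P}\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:an}]
Let $A=\diag(\e\,\mathrm{Id}_p,\,n^{-1/2}\,\mathrm{Id}_q)$ and
$S_j=a^{-1}(\partial_{\beta_j}a)a^{-1}$. Then
\begin{equation}\label{dv}
\partial_{\beta_j}v=\tr\big[S_j(a-\xi\xi^\top)\big],\qquad
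\partial_{\beta_j}\ol v=\tr\big[S_j(a-a_0)\big],
\end{equation}
and $2I_\sigma^{ij}$ is the integral of
$\tr(S_j\partial_{\beta_i}a)=\tr(S_iaS_ja)$ along $(Z^0_t,\beta_0)$.

\emph{The gradient.} At $\theta_0$ we have $\partial_\theta h=0$, since $B=0$
there, and $\partial_\beta\ol v=0$ by \eqref{dv}. Hence \eqref{split} gives
\[
A\,\partial_\theta U_{n,\e}(\theta_0)
=\begin{pmatrix}G_n\partial_\alpha\ell\\ G_n\partial_\beta v\end{pmatrix}(\theta_0)
+\rho\begin{pmatrix}0\\ G_n\partial_\beta\ell\end{pmatrix}(\theta_0).
\]
The last term is $o_P(1)$ by Lemma~\ref{lem:limit}(i). To the first we apply
Lemma~\ref{lem:limit}(iii). At $\theta_0$ we have
$\partial_{\alpha_i}\ell=-2(\partial_{\alpha_i}b)^\top a_0^{-1}\xi$. So, for
fixed $z$ and $\xi\sim N(0,a_0(z))$,
\begin{align*}
\Cov(\partial_{\alpha_i}\ell,\partial_{\alpha_j}\ell)
 &=4(\partial_{\alpha_i}b)^\top a_0^{-1}\partial_{\alpha_j}b,\\
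\Cov(\partial_{\beta_i}v,\partial_{\beta_j}v)
 &=\Cov(\xi^\top S_i\xi,\ \xi^\top S_j\xi)=2\tr(S_ia_0S_ja_0).
\end{align*}
The cross covariances vanish, because $\partial_\alpha\ell$ is odd in $\xi$ and
$\partial_\beta v$ is even. Therefore
\begin{equation}\label{score}
A\,\partial_\theta U_{n,\e}(\theta_0)\xrightarrow{d}N\big(0,4I(\theta_0)\big).
\end{equation}

\emph{The Hessian.} By Lemma~\ref{lem:split} and $\rho\to0$, uniformly on
$\Theta$,
\[
A\,(\partial_\theta^2U_{n,\e})\,A
=\begin{pmatrix}
\partial_\alpha^2D_n&\rho\,\partial_\alpha\partial_\beta D_n\\
\rho\,\partial_\beta\partial_\alpha D_n&
\partial_\beta^2V_n+\rho^2\partial_\beta^2D_n
\end{pmatrix}
\xrightarrow{P}
\begin{pmatrix}\partial_\alpha^2D&0\\0&\partial_\beta^2V\end{pmatrix}.
\]
The limit is continuous in $\theta$. We have
$\partial_\alpha^2D(\theta_0)=2I_b$ because $B(\cdot,\theta_0)=0$.
Differentiating the second formula in \eqref{dv} at $\beta_0$ gives
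$\partial_\beta^2V(\beta_0)=2I_\sigma$. Since $\Theta$ is convex,
Theorem~\ref{th:cons} now shows that
\[
J_n:=\int_0^1A\,\partial_\theta^2U_{n,\e}
\big(\theta_0+s(\wh\theta-\theta_0)\big)\,A\,\df s
\xrightarrow{P}2I(\theta_0).
\]

\emph{Conclusion.} With probability tending to one, $J_n$ is invertible, by
(A6), and $\wh\theta$ is interior to $\Theta$, so that
$\partial_\theta U_{n,\e}(\wh\theta)=0$. On that event Taylor's formula gives
\[
A^{-1}(\wh\theta-\theta_0)=-J_n^{-1}A\,\partial_\theta U_{n,\e}(\theta_0).
\]
By \eqref{score} and Slutsky's lemma, the right-hand side converges in
distribution to $N(0,I(\theta_0)^{-1})$.
\end{proof}

\end{document}
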